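\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}

\title{An elementary proof of small-time approximate controllability for some bilinear Schr\"odinger equations with magnetic drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of E.~Pozzoli's theorems on the small-time $L^2$-approximate controllability, up to a global phase, of bilinear Schr\"odinger equations with a $C^1$ magnetic potential. The drift electric potential is bounded on $\T^d$, or locally bounded and at most quadratically negative on $\R^d$. The controls act through (i) a generic bounded potential on $\R^d$, or (ii) $2d$ given Fourier modes on $\T^d$, or the coordinates and a Gaussian on $\R^d$. We cut the initial and final states into boxes of equal mass, and move all the boxes at once with an explicit piecewise quadratic phase. This replaces the diffeomorphism groups, optimal transport and large-time controllability theorems used in earlier work. In case (i), the proof also removes the quadratic control and the tangency condition on the magnetic potential.
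\end{abstract}

\section{Introduction}

\subsection{The model}\label{sec:model}

Let $M$ be $\R^d$ or $\T^d=\R^d/2\pi\Z^d$, with $d\geq1$. This article concerns the controlled equation
\begin{equation}\label{eq:schro}
\begin{cases}
i\partial_t\psi=\Big(-\Delta_A+V(x)+\sum_{j=1}^m u_j(t)W_j(x)\Big)\psi, & (t,x)\in(0,T)\times M,\\
\psi(0,\cdot)=\psi_0,
\end{cases}
\end{equation}
where $A\in C^1(M,\R^d)$ is a fixed magnetic potential and
$$-\Delta_A:=-\Delta+|A|^2+i\big({\rm div}A+2\la A,\nabla\ra\big).$$
Call a real potential $U$ \emph{admissible} if $U\in L^\infty(\T^d)$ when $M=\T^d$, and if
$$U\in L^\infty_{\rm loc}(\R^d)\quad\text{and}\quad U(x)\geq -C(1+|x|^2)\ \text{ for some } C\geq 0$$
when $M=\R^d$. We always assume that $V+\sum_j u_jW_j$ is admissible for every $u\in\R^m$. Then
$$H_u:=-\Delta_A+V+\sum_{j=1}^m u_jW_j$$
is essentially self-adjoint on $C_c^\infty(M)$, by \cite{IK} on $\R^d$ and by the Kato--Rellich theorem on $\T^d$. We keep the same symbol for its closure, and write $H:=H_0$ for the drift.

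Controls are piecewise constant, so the solution $\psi(t;u,\psi_0)$ is obtained by applying finitely many unitary operators $e^{-i\tau H_u}$ to $\psi_0$. We write $\|\cdot\|$ for the norm of $L^2(M,\C)$ and $\cS$ for its unit sphere.

\begin{definition}
System \eqref{eq:schro} is \textbf{approximately controllable} if, given $\psi_0,\psi_1\in\cS$ and $\varepsilon>0$, one can find $T\geq0$, $\theta\in\R$ and a piecewise constant $u:[0,T]\to\R^m$ with
$$\|\psi(T;u,\psi_0)-e^{i\theta}\psi_1\|<\varepsilon.$$
It is \textbf{small-time approximately controllable} if one can also require $T\leq\varepsilon$.
\end{definition}

\subsection{Bibliographic comments}

For $A=0$ and a drift with discrete spectrum, approximate controllability in large time holds generically, by results of T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain \cite{CMSB,MS} and of V.~Nersesyan \cite{Ner10}. It may fail in small time, as K.~Beauchard, J.-M.~Coron and H.~Teismann proved in \cite{BCT}. A.~Duca and V.~Nersesyan \cite{DN} adapted the saturation method of A.~Agrachev and A.~Sarychev to control the phase of the state on $\T^d$ in small time. A.~Duca and E.~Pozzoli \cite{DP} did the same on $\R^d$.

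K.~Beauchard and E.~Pozzoli found two ways of controlling the whole state in small time. In \cite{BP1}, a quadratic control generates dilations, which reduce the problem to generic large-time controllability. In \cite{BP2}, phases generate gradient flows, and Lie brackets then generate all compactly supported flows. The conclusion follows from Thurston's simplicity theorem for diffeomorphism groups and Moser's theorem on volume forms. E.~Pozzoli \cite{Poz} extended both methods to $A\neq0$. These are the results that we reprove.

There are later variants for $A=0$. On closed manifolds, H.~Parada \cite{Par} combines Moser's theorem with a density theorem for products of gradient flows. K.~Beauchard, R.~Carles and E.~Pozzoli \cite{BCP} treat the logarithmic equation by a WKB analysis. The work closest to ours is that of V.~Nersesyan \cite{Ner26}, on nonlinear equations in $H^s(\T^d)$ with smooth $V$ and nowhere vanishing states. There the modulus is changed by one short uncontrolled evolution between two phase multiplications. The first phase comes from the periodic version of Brenier's theorem and the regularity theory of optimal transport. Optimal transport is also used to design phase masks in optics \cite{Swan}.

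\subsection{Results}

\subsubsection{A generic bounded control potential in $\R^d$}

We begin with the system
\begin{equation}\label{eq:generic}
i\partial_t\psi=\big(-\Delta_A+V(x)+u_1(t)|x|^2+u_2(t)W(x)\big)\psi,\qquad x\in\R^d,
\end{equation}
where $W\in L^\infty(\R^d,\R)$.

\begin{theorem}\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal D\subset L^\infty(\R^d,\R)$ with the following property. For every $W\in\mathcal D$, every $A\in C^1(\R^d,\R^d)$ and every admissible $V$, system \eqref{eq:generic} is small-time approximately controllable, even with $u_1\equiv0$.
\end{theorem}

This contains the first main theorem of \cite{Poz}, which gives a dense set of $W$, assumes $\la A(x),x\ra=0$, and uses both controls. Our proof takes advantage of the roughness allowed in $L^\infty$, and we make no claim about smooth $W$.

Some potentials must be excluded, because of symmetries.

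\begin{theorem}\label{thm:obstruction}
Let $A\in C^1(\R^d,\R^d)$ be odd, let $V$ be admissible and even, and let $W\in L^\infty(\R^d,\R)$ be even. Then \eqref{eq:generic} is not approximately controllable.
\end{theorem}

This covers the counter-example of \cite{Poz}, in which $A$ is linear and $V=W=0$.

\subsubsection{Explicit control potentials in $\T^d$ and $\R^d$}

Let $e_1,\dots,e_d$ be the canonical basis of $\R^d$. Set $b_j:=e_j$ for $j<d$, and $b_d:=(1,\dots,1)$. The other two systems are
\begin{equation}\label{eq:torus}
i\partial_t\psi=\Big(-\Delta_A+V+\sum_{j=1}^d\big(u_{2j-1}(t)\sin\la b_j,x\ra+u_{2j}(t)\cos\la b_j,x\ra\big)\Big)\psi,\qquad x\in\T^d,
\end{equation}
and
\begin{equation}\label{eq:line}
i\partial_t\psi=\Big(-\Delta_A+V+\sum_{j=1}^d u_j(t)x_j+u_{d+1}(t)e^{-|x|^2/2}\Big)\psi,\qquad x\in\R^d.
\end{equation}
The next statement is the second main theorem of \cite{Poz}, under the same hypotheses.

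\begin{theorem}\label{thm:examples}
For every $A\in C^1(M,\R^d)$ and every admissible $V$, system \eqref{eq:torus} on $M=\T^d$ and system \eqref{eq:line} on $M=\R^d$ are small-time approximately controllable.
\end{theorem}

Theorems \ref{thm:generic} and \ref{thm:examples} both follow from one criterion: control of phases implies control of states (Proposition \ref{prop:criterion}). To prove it we use the scheme of \cite{BCP,Ner26}, namely a phase of size $1/\tau$, an uncontrolled evolution of duration $\tau$, and a second phase. The simplification is that \emph{no diffeomorphism between the two densities is needed}. We approximate $|\psi_0|$ and $|\psi_1|$ by step functions, each made of $N$ boxes of mass $1/N$, and pair the boxes arbitrarily. A quadratic phase sends one box onto its partner. The boxes may cross on the way, which is harmless because the equation is linear. They are disjoint at departure and at arrival, so the $N$ phases can be glued at both ends. In the limit $\tau\to0$, the magnetic potential only modifies the final phase.

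In optical terms, we place a separate lens and prism on each box. Segmented elements are an old device in beam shaping \cite{CHL}, and rearranging cubes is a classical approximation technique in ergodic theory \cite{Lax}.

Control of phases is then checked directly. For \eqref{eq:generic} we use a category argument of the kind used by R.~Kaufman to construct Kronecker sets \cite{Kau}. It is related to the fact that the group of measurable circle-valued functions has a dense cyclic subgroup \cite{Gla}. For \eqref{eq:torus} and \eqref{eq:line} we give short, complete versions of the saturation arguments of \cite{DN,DP}. Besides the self-adjointness that defines the dynamics, we quote only Baire's theorem, standard density results in $L^2$, and one textbook convergence theorem, stated in Section \ref{sec:notions}. Since the method relies on linearity and on discontinuous phases, it does not recover the nonlinear or Sobolev results of \cite{BCP,Ner26}.

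\subsection{Structure of the article}

Section \ref{sec:notions} collects the basic properties of reachable operators. Section \ref{sec:obstruction}, which is independent of the rest, proves Theorem \ref{thm:obstruction}. Section \ref{sec:modulus} contains the construction with boxes. Theorems \ref{thm:generic} and \ref{thm:examples} are deduced from it in Sections \ref{sec:generic} and \ref{sec:examples}.

\section{Some control notions}\label{sec:notions}

The material of this section is known, up to minor changes \cite{DN,BP1,BP2,Poz}. We include the proofs.

\begin{definition}
A unitary operator $L$ on $L^2(M,\C)$ is \textbf{approximately reachable within time} $T\geq0$ if, given $\psi_0\in\cS$ and $\varepsilon>0$, one can find $T'\in[0,T+\varepsilon]$, $\theta\in\R$ and a control $u$ with $\|\psi(T';u,\psi_0)-e^{i\theta}L\psi_0\|<\varepsilon$. When $T=0$, we call $L$ small-time approximately reachable (\textbf{STAR}). We set
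$$\cP:=\{\varphi:M\to\R\text{ measurable}\ ;\ e^{-i\varphi}\text{ is STAR}\}.$$
\textbf{Small-time control (STC) of phases} holds if $\cP$ contains all measurable real functions.
\end{definition}

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item If $L_1,L_2$ are approximately reachable within times $T_1,T_2$, then $L_2L_1$ is approximately reachable within time $T_1+T_2$.
\item If $L_n$ is approximately reachable within time $T_n\to0$, and $L_n$ converges strongly to a unitary operator $L$, then $L$ is STAR.
\item The set $\cP$ contains the constants, and is stable under sums and under finite a.e.\ limits. If it contains a dense subset of $L^2(M,\R)$, then STC of phases holds.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} Concatenate a control for $L_1$ and the state $\psi_0$ with a control for $L_2$ and the state $L_1\psi_0$. The propagators are linear isometries, so the errors and the global phases add up.

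\emph{2.} Given $\psi_0$ and $\varepsilon$, choose $n$ with $T_n<\varepsilon/2$ and $\|(L_n-L)\psi_0\|<\varepsilon/2$. Then use a control for $L_n$ with tolerance $\varepsilon/2$.

\emph{3.} Constants are global phases. Stability follows from Items 1 and 2 and dominated convergence. If $\cP$ contains a dense subset of $L^2(M,\R)$, it contains $L^2(M,\R)$, by extraction of a.e.\ convergent subsequences. Finally, every measurable real function is a pointwise limit of $L^2$ functions, by truncation.
\end{proof}

We use the following convergence theorem \cite[Theorems VIII.21 and VIII.25(a)]{RS}:
\begin{quote}
If the self-adjoint operators $K_n$ and $K$ have a common core, and $K_nf\to Kf$ for every $f$ in this core, then $e^{-iK_n}\to e^{-iK}$ strongly.
\end{quote}
Below, $K$ is the multiplication by a locally bounded real function, for which $C_c^\infty(M)$ is a core. We also record a consequence of the Leibniz rule: for $\varphi$ smooth and real, and $f\in C_c^\infty(M)$,
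\begin{equation}\label{eq:conj}
e^{-i\varphi}H(e^{i\varphi}f)=Hf+|\nabla\varphi|^2f-i\big(2\la\nabla\varphi,\nabla f\ra+(\Delta\varphi)f\big)-2\la A,\nabla\varphi\ra f.
\end{equation}

\begin{lemma}\label{lem:phases}
\begin{enumerate}
\item ${\rm span}_\R\{W_1,\dots,W_m\}\subset\cP$.
\item If $\varphi\in C^\infty(M,\R)$ and $\R\varphi\subset\cP$, then $|\nabla\varphi|^2\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, fix $u\in\R^m$ and set $K_\tau:=\tau H_{u/\tau}$ and $K:=\sum_ju_jW_j$. For Item 2, set
$$K_\tau:=e^{-i\varphi/\sqrt\tau}\,\tau H\,e^{i\varphi/\sqrt\tau},\qquad K:=|\nabla\varphi|^2.$$
In both cases $C_c^\infty(M)$ is a core of $K_\tau$, and $K_\tau f\to Kf$ on this core as $\tau\to0^+$ (use \eqref{eq:conj} for Item 2). Hence $e^{-iK_\tau}\to e^{-iK}$ strongly. Moreover, $e^{-iK_\tau}$ is approximately reachable within time $\tau$. Indeed, it is the propagator of the constant control $u/\tau$ in the first case, and the product $e^{-i\varphi/\sqrt\tau}e^{-i\tau H}e^{i\varphi/\sqrt\tau}$ in the second. Lemma \ref{lem:closure} shows that $e^{-iK}$ is STAR.
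\end{proof}

\section{Proof of Theorem \ref{thm:obstruction}}\label{sec:obstruction}

Since $A$ is odd, $|A|^2$ and ${\rm div}A$ are even, and $\la A,\nabla\ra$ commutes with the reflection $\psi(x)\mapsto\psi(-x)$. The reflection therefore commutes with each $H_u$ on the core $C_c^\infty(\R^d)$, and hence with every propagator. An even state thus stays even, and remains at distance $\sqrt2$ from every odd state. \qed

\section{Control of the modulus}\label{sec:modulus}

This section proves the following criterion, under the assumptions of Section \ref{sec:model}.

\begin{proposition}\label{prop:criterion}
If STC of phases holds for \eqref{eq:schro}, then \eqref{eq:schro} is small-time approximately controllable.
\end{proposition}

For $\tau>0$ and $f,g\in L^2(M,\C)$, define
$$\delta_\tau(f,g):=\inf_{\alpha,\beta}\big\|e^{-i\tau H}(e^{i\alpha}f)-e^{i\beta}g\big\|,$$
where $\alpha,\beta$ range over the measurable real functions on $M$. This quantity depends only on $|f|$ and $|g|$. By unitarity,
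\begin{equation}\label{eq:lip}
\delta_\tau(f,g)\leq\delta_\tau(f',g')+\|f-f'\|+\|g-g'\|.
\end{equation}
If the sets $\{f_k\neq0\}$ are pairwise disjoint, and so are the sets $\{g_k\neq0\}$, then for $\lambda>0$
\begin{equation}\label{eq:glue}
\delta_\tau\Big(\lambda\sum_{k=1}^Nf_k,\ \lambda\sum_{k=1}^Ng_k\Big)\leq\lambda\sum_{k=1}^N\delta_\tau(f_k,g_k).
\end{equation}
Indeed, given phases $\alpha_k,\beta_k$ for each pair, take $\alpha=\alpha_k$ on $\{f_k\neq0\}$ and $\beta=\beta_k$ on $\{g_k\neq0\}$, and use the linearity of $e^{-i\tau H}$.

Let $\Omega:=\R^d$ if $M=\R^d$, and $\Omega:=(0,2\pi)^d$ if $M=\T^d$. This set is convex, and we identify it with an open subset of $M$ of full measure. A \emph{box} is a product $Q\subset\Omega$ of $d$ bounded nonempty open intervals. We write $\chi_Q:=|Q|^{-1/2}\mathbf 1_Q\in\cS$.

\begin{lemma}\label{lem:box}
For any two boxes $Q_0,Q_1$, we have $\delta_\tau(\chi_{Q_0},\chi_{Q_1})\to0$ as $\tau\to0^+$.
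\end{lemma}

\begin{proof}
Let $I:=(0,1)^d$, and write $Q_j=c_j+R_jI$, with $c_j\in\R^d$ and $R_j$ a positive diagonal matrix. Put $\dot c:=c_1-c_0$, $\dot R:=R_1-R_0$ and, for $s\in[0,1]$,
$$c_s:=c_0+s\dot c,\qquad R_s:=R_0+s\dot R,\qquad X_s(y):=c_s+R_sy,\qquad v(y):=\partial_sX_s(y)=\dot c+\dot Ry.$$
Each $R_s$ is positive diagonal, and $X_s(I)\subset\Omega$ by convexity. We build an approximate solution $e^{i\Phi/\tau}a$ which is supported in $X_s(I)$ at time $t=\tau s$.

\medskip

\noindent\emph{Step 1: The phase.} Set
$$\Phi(s,x):=\tfrac14\la\dot RR_s^{-1}(x-c_s),x-c_s\ra+\tfrac12\la\dot c,x-c_s\ra+\tfrac s4|\dot c|^2.$$
Differentiating, and then evaluating at $x=X_s(y)$, we find
\begin{equation}\label{eq:grad}
2\nabla\Phi=v(y),\qquad \Delta\Phi=\tfrac12{\rm tr}(\dot RR_s^{-1})=\tfrac12\,\partial_s\log\det R_s,
\end{equation}
and
\begin{equation}\label{eq:eikonal}
\partial_s\Phi=-\tfrac14|\dot Ry|^2-\tfrac12\la\dot Ry,\dot c\ra-\tfrac14|\dot c|^2=-|\nabla\Phi|^2.
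\end{equation}

\medskip

\noindent\emph{Step 2: The amplitude.} Fix $\eta>0$. Choose $f\in C_c^\infty(I)$ with $0\leq f\leq1$ and $\|f-\mathbf 1_I\|_{L^2(\R^d)}\leq\eta$. The set $E:=\{X_s(y)\,;\,s\in[0,1],\ y\in{\rm supp}f\}$ is a compact subset of $\Omega$. Choose $\tilde A\in C^\infty(\R^d,\R^d)$ with $|A-\tilde A|\leq\eta$ on $E$. Define a smooth function $a$, independent of $\tau$, by
$$a(s,X_s(y)):=(\det R_s)^{-1/2}f(y)\exp\Big(i\int_0^s\la\tilde A(X_\sigma(y)),v(y)\ra\,d\sigma\Big).$$
Then $a(s)$ is supported in $E$, and the change of variables $x=X_s(y)$ gives
\begin{equation}\label{eq:ends}
\|a(s)\|\leq1,\qquad \big\||a(0)|-\chi_{Q_0}\big\|\leq\eta,\qquad \big\||a(1)|-\chi_{Q_1}\big\|\leq\eta.
\end{equation}
Differentiating the definition of $a$ in $s$ at fixed $y$, and using \eqref{eq:grad}, we get
\begin{equation}\label{eq:transport}
\partial_sa+2\la\nabla\Phi,\nabla a\ra+(\Delta\Phi)a=2i\la\tilde A,\nabla\Phi\ra a.
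\end{equation}

\medskip

\noindent\emph{Step 3: The error.} Let $w:=e^{i\Phi/\tau}a$. Since $w(s)$ is supported in $E$, it defines a smooth compactly supported function on $[0,1]\times M$, also when $M=\T^d$. Apply \eqref{eq:conj} on $\Omega$ with $\varphi=\Phi(s,\cdot)/\tau$. Together with \eqref{eq:eikonal} and \eqref{eq:transport}, it gives
\begin{align*}
e^{-i\Phi/\tau}(i\partial_s-\tau H)w
&=-\tfrac1\tau\big(\partial_s\Phi+|\nabla\Phi|^2\big)a+i\big(\partial_sa+2\la\nabla\Phi,\nabla a\ra+(\Delta\Phi)a\big)\\
&\qquad+2\la A,\nabla\Phi\ra a-\tau Ha\\
&=2\la A-\tilde A,\nabla\Phi\ra a-\tau Ha.
\end{align*}
The coefficients of $H$ are bounded on $E$, so $Ha(s)$ and $Hw(s)$ are continuous in $s$ with values in $L^2$. We may thus integrate the identity
$$\partial_s\big(e^{is\tau H}w\big)=-ie^{is\tau H}(i\partial_s-\tau H)w$$
over $[0,1]$, which yields
$$\big\|e^{-i\tau H}w(0)-w(1)\big\|\leq\eta\sup_I|v|+\tau\max_{s\in[0,1]}\|Ha(s)\|.$$
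As $|w|=|a|$, the left-hand side is at least $\delta_\tau(|a(0)|,|a(1)|)$. By \eqref{eq:lip} and \eqref{eq:ends},
$$\limsup_{\tau\to0^+}\delta_\tau(\chi_{Q_0},\chi_{Q_1})\leq\big(2+\sup_I|v|\big)\eta.$$
Since $v$ does not depend on $\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
Let $\psi_0,\psi_1\in\cS$.

\medskip

\noindent\emph{Step 1: We show that $\delta_\tau(\psi_0,\psi_1)\to0$ as $\tau\to0^+$.} Fix $\eta>0$. By density of step functions, each of $|\psi_0|$ and $|\psi_1|$ is at distance less than $\eta$ from a finite sum
$$\sum_j\sqrt{\mu_j}\,\chi_{B_j},\qquad \mu_j>0,\qquad\sum_j\mu_j=1,$$
with pairwise disjoint boxes $B_j$. After a small perturbation, the masses $\mu_j$ are rational. Let $N$ be a common denominator of the masses in both sums. Slice each $B_j$ into $N\mu_j$ congruent boxes $Q$. On each of them, $\sqrt{\mu_j}\,\chi_{B_j}=N^{-1/2}\chi_Q$. The two sums are therefore equal a.e.\ to
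$$N^{-1/2}\sum_{k=1}^N\chi_{Q_k}\qquad\text{and}\qquad N^{-1/2}\sum_{k=1}^N\chi_{Q'_k},$$
where the $Q_k$ are pairwise disjoint boxes, and so are the $Q'_k$. By \eqref{eq:lip} and \eqref{eq:glue},
$$\delta_\tau(\psi_0,\psi_1)\leq2\eta+N^{-1/2}\sum_{k=1}^N\delta_\tau(\chi_{Q_k},\chi_{Q'_k}).$$
The last sum tends to $0$ with $\tau$ by Lemma \ref{lem:box}, and $\eta$ is arbitrary.

\medskip

\noindent\emph{Step 2: Conclusion.} Given $\varepsilon>0$, Step 1 provides $\tau\in(0,\varepsilon/2)$ and phases $\alpha,\beta$ such that $L:=e^{-i\beta}e^{-i\tau H}e^{i\alpha}$ satisfies $\|L\psi_0-\psi_1\|<\varepsilon/2$. By STC of phases and Lemma \ref{lem:closure}, $L$ is approximately reachable within time $\tau$. A control for $L$ and $\psi_0$ with tolerance $\varepsilon/2$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

Fix a dense sequence $(\varphi_n)_{n\geq1}$ in $L^2(\R^d,\R)$. For $n,k\geq1$, set
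$$\mathcal O_{n,k}:=\bigcup_{s>0}\Big\{W\in L^\infty(\R^d,\R)\ ;\ \|e^{-isW}-e^{-i\varphi_n}\|_{L^\infty}<\tfrac1k\Big\},\qquad\mathcal D:=\bigcap_{n,k}\mathcal O_{n,k}.$$
These sets do not depend on $A$ or $V$.

\medskip

\noindent\emph{Step 1: We show that $\mathcal D$ is a dense $G_\delta$ set.} Each $\mathcal O_{n,k}$ is open, since $W\mapsto e^{-isW}$ is continuous in $L^\infty$ for fixed $s$. Given $W\in L^\infty(\R^d,\R)$ and $s>0$, let $r(x)\in[0,2\pi)$ be the remainder of $\varphi_n(x)-sW(x)$ modulo $2\pi$. Then $W':=W+r/s$ satisfies
$$e^{-isW'}=e^{-i\varphi_n},\qquad\|W'-W\|_{L^\infty}\leq2\pi/s.$$
Letting $s\to\infty$ shows that $\mathcal O_{n,k}$ is dense. Baire's theorem gives the claim.

\medskip

\noindent\emph{Step 2: Conclusion.} Let $W\in\mathcal D$, and consider \eqref{eq:schro} with $m=1$ and $W_1=W$, which is \eqref{eq:generic} with $u_1\equiv0$. Each $e^{-i\varphi_n}$ is a norm limit of operators $e^{-isW}$, and these are STAR by Lemma \ref{lem:phases}. By Lemma \ref{lem:closure}, every $\varphi_n$ belongs to $\cP$, and STC of phases holds. Proposition \ref{prop:criterion} ends the proof. \qed

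\section{Proof of Theorem \ref{thm:examples}}\label{sec:examples}

By Proposition \ref{prop:criterion} and Lemma \ref{lem:closure}, it is enough to find a dense subset of $L^2(M,\R)$ inside $\cP$. The next two propositions do this.

\subsection{On $\T^d$}

\begin{proposition}
For system \eqref{eq:torus}, $\cP$ contains all real trigonometric polynomials.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the set of $k\in\Z^d$ such that ${\rm Re}(ce^{i\la k,x\ra})\in\cP$ for every $c\in\C$. Since $\cP$ is stable under sums, we need to show that $\Lambda=\Z^d$. We have $\Lambda=-\Lambda$, and $b_1,\dots,b_d\in\Lambda$ by Lemma \ref{lem:phases}.

\medskip

\noindent\emph{Step 1: We show that, if $k,l\in\Lambda$ and $\la k,l\ra\neq0$, then $k\pm l\in\Lambda$.} For $c\in\C$, let $z(x):=ce^{i\la k,x\ra}+e^{i\la l,x\ra}$. All real multiples of ${\rm Re}\,z$ and ${\rm Im}\,z$ lie in $\cP$. By Lemma \ref{lem:phases}, so does
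$$|\nabla{\rm Re}\,z|^2+|\nabla{\rm Im}\,z|^2=|c|^2|k|^2+|l|^2+2\la k,l\ra\,{\rm Re}\big(ce^{i\la k-l,x\ra}\big).$$
The constant can be subtracted and $c$ is arbitrary, so $k-l\in\Lambda$. Replacing $l$ by $-l$ gives $k+l\in\Lambda$.

\medskip

\noindent\emph{Step 2: Iteration.} Subtracting $e_1,\dots,e_{d-1}$ in turn from $b_d$ gives $e_d\in\Lambda$. Adding basis vectors to $b_d$, one at a time, then shows that $\Lambda$ contains every vector with positive integer entries. Finally, every element of $\Z^d$ is the difference of two such vectors. In each of these operations the two vectors have a positive scalar product, so Step 1 applies.
\end{proof}

\subsection{On $\R^d$}

\begin{proposition}
For system \eqref{eq:line}, $\cP$ contains all finite real linear combinations of Hermite functions.
\end{proposition}

\begin{proof}
Suppose that $g\in C^\infty(\R^d,\R)$ and $\R g\subset\cP$. For $\lambda\in\R$, $1\leq j\leq d$ and $n\geq1$, all real multiples of $\varphi:=nx_j+\frac{\lambda}{2n}g$ lie in $\cP$. By Lemma \ref{lem:phases}, $\cP$ contains
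$$|\nabla\varphi|^2-n^2=\lambda\,\partial_{x_j}g+\frac{\lambda^2}{4n^2}|\nabla g|^2.$$
Taking the pointwise limit as $n\to\infty$, we obtain $\R\,\partial_{x_j}g\subset\cP$. Starting from $g=e^{-|x|^2/2}$, we deduce that $\cP$ contains the real span of all derivatives of this Gaussian. By induction on the degree, this span consists of all functions $p(x)e^{-|x|^2/2}$ with $p$ a real polynomial. It is therefore the span of the Hermite functions.
\end{proof}

This completes the proof of Theorem \ref{thm:examples}.

\end{document}
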